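# WOCC: A Mechanism for Prediction Competitions with Few Independent Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction competition can find strong experts with fewer tasks if it scores them against their peers instead of against noisy outcomes. The WOMAC mechanism does this, and relies on the outcomes to stop a bad crowd from setting the reference. We ask how many tasks such protection must cost. Suppose that only $h\le n/2$ of the $n$ experts are conditionally independent, while the rest may herd, collude, or be fake accounts. Let $\sigma$ be the scale of the independent experts' errors and $\tau$ that of the outcome noise. We prove that selecting a winner within $\varepsilon$ of the best independent expert, with probability $1-\delta$, takes

$$\Theta\!\left(\frac{\sigma^4}{\varepsilon^2}\log\frac n\delta+\Big(\frac{\tau^2\sigma^2}{h\,\varepsilon^2}+\frac{\tau^2}{\varepsilon}\Big)\log\frac{n}{h\delta}\right)$$

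tasks. The first term is needed even when the ground truth is known. The standard competition pays $\tau^2\sigma^2/\varepsilon^2$ for outcome noise, so $h$ unidentified independent experts divide that cost by $h$, down to a floor of $\tau^2/\varepsilon$. The bound is attained by a deterministic polynomial-time mechanism, WOCC (Wisdom of Certified Crowds), which does not need to know $h$. The least-squares and top-$k$ implementations of WOMAC can be captured however many tasks there are.

## 1 Introduction

Forecasting tournaments and machine learning contests usually rank experts by mean squared error (MSE) against realized outcomes. When outcomes are much noisier than predictions, this ranking is unreliable. Srinivasan et al. (2025) observe that the submitted predictions themselves carry information about the ground truth. Their mechanism, WOMAC, scores each expert against the aggregate of peers that best fits the outcomes.

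What are the outcomes for in such a mechanism? If all experts are unbiased and conditionally independent, the reports alone identify every expert's error. Outcomes matter when this fails. Contestants may copy a public model, work as a team, or open extra accounts, and such a bloc can look exactly like an accurate crowd. Only the outcomes can say which crowd to believe. But the outcomes are noisy, so consulting them might cost as many tasks as the standard competition does.

We show that it costs much less, and determine the cost up to a constant factor.

> **Algorithm 1: WOCC** (details in Definition 4)
>
> **Input:** reports $w_1,\dots,w_n$ and outcomes $y$
> 1. Link two experts if their difference is small and nearly orthogonal to all differences between other experts.
> 2. Group linked experts into disjoint crowds, largest first.
> 3. Rank the crowds by debiased MSE against $y$.
> 4. Score each expert against a crowd she is linked to. Add a penalty if that crowd is far from a better-ranked crowd.
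> 5. **Return** the expert with the lowest score, unless the outcomes show that another is better.

This paper makes four contributions. First, we show that one uninformed participant can capture least-squares WOMAC, and that $k$ identical submissions can capture top-$k$ WOMAC (Proposition 1). Second, we give a mechanism whose leaderboard no coalition can substantially distort, provided a few independent experts are present (Theorem 1). Third, we prove a matching lower bound, including the logarithms (Theorem 2). Fourth, we show that the gain disappears if a single independent report leaks, or if the winner must compete with every entrant (Theorem 3).

We first review related work, then give the model, the mechanism and the results, and close with practical considerations. All proofs are in the appendix.

## 2 Background and Related Work

**Standard Mechanism.** When nothing is assumed about the experts' errors, the standard competition with truthful experts uses an essentially optimal number of tasks (Frongillo et al. 2021). Aldous (2021) shows how often it rewards luck at realistic sizes. Monroe et al. (2025) and Frongillo et al. (2026) study its incentives and equilibria. Our question is statistical, and we treat strategic participants as worst-case.

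**Alternatives.** Estimating the precision of independent instruments from their differences goes back to Grubbs (1948). In crowdsourcing, Parisi et al. (2014) allow a small cartel. Kleindessner and Awasthi (2018) estimate error rates consistently when almost half of the workers are arbitrary. These methods use no outcomes, and we claim no novelty for the fact that an independent *majority* makes outcomes unnecessary.

The closest work for a reliable *minority* is by Steinhardt, Valiant and Charikar (2016); see also Charikar, Steinhardt and Valiant (2017). They find candidate groups of raters and check them against a manager's noisy ratings, and we borrow this outline. Their goal is to curate good items, and they use on the order of $1/\varepsilon^2$ trusted ratings. The goals differ, so the bounds are not directly comparable. In our problem, using outcomes to check each group's nominee would bring back the standard cost $\tau^2\sigma^2/\varepsilon^2$. Dorner, Nastl and Hardt (2024) prove a related barrier for binary evaluation: a possibly biased judge that is no better than the evaluated model saves at most half of the labels.

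**WOMAC and WOCC.** Srinivasan et al. (2025) prove that, under symmetry conditions and with all experts independent, a more precise external reference makes the best expert more likely to win. They do not bound the number of tasks needed by a reference built from reports. To our knowledge, Theorem 2 is the first tight bound for winner selection with noisy outcomes and an independent minority.

Two ingredients of WOCC have precedents. Its linking rule is a version of the sibling test for latent trees (Choi et al. 2011). Its penalty follows the way Birgé (2006) builds an estimator from pairwise tests.

## 3 Model

There are $m$ tasks with unknown ground truth $\theta\in\mathbb R^m$ and outcomes $y=\theta+z$. Expert $j\in[n]$ reports $w_j=\theta+e_j$.

**Notation.** We use the normalized inner product $\langle x,x'\rangle=\frac1m\sum_i x_ix'_i$, so that $\|x-x'\|^2$ is an MSE. We write $q^+=\max(q,0)$. The letters $c,C$ and the symbols $O,\Theta$ refer to absolute constants.

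A random vector $\xi$ is an *$s$-noise* if its coordinates are independent, have mean zero, and satisfy $\mathbb E e^{\lambda\xi_i}\le e^{\lambda^2s^2/2}$ for all $\lambda$. This covers Gaussian coordinates of variance at most $s^2$. By Hoeffding's lemma, it also covers centered coordinates confined to intervals of length $2s$.

### 3.1 Assumptions

**Assumption 1 (Noisy Outcomes).** The vector $z$ is a $\tau$-noise independent of the reports. For YES/NO events we may take $\tau=1/2$.

**Assumption 2 (Some Independent Experts).** There is an unknown set $H$ with $|H|\ge h\ge3$ such that the errors $e_j$, $j\in H$, are mutually independent $\sigma$-noises. Their laws may differ across experts and tasks.

**Assumption 3 (Sealed Reports).** The remaining experts, called *outsiders*, report arbitrary fixed vectors.

Outsiders may therefore coordinate, and may know $\theta$, $H$ and the mechanism. They do not see the realized errors of $H$. Randomized outsiders are covered by conditioning on their reports. Appendix A discusses the assumptions.

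## 4 Mechanism

### 4.1 Objective

The *loss* of expert $j$ is $L_j=\|e_j\|^2$. Her *risk* is $R_j=\mathbb EL_j$ if $j\in H$, and $R_j=L_j$ otherwise.

**Definition 1 (Task Complexity).** A mechanism maps reports and outcomes to a winner $J$, possibly at random. It is *$(\varepsilon,\delta)$-accurate* if, on every instance satisfying Assumptions 1–3,

$$\Pr\Big(R_J\le\min_{j\in H}R_j+\varepsilon\Big)\ge1-\delta .$$

Given $n,h,\sigma,\tau,\varepsilon,\delta$, let $m^*$ be the least $m$ for which such a mechanism exists.

An outsider is allowed to win, but only with a report that deserves it. Throughout, $\delta\le1/20$ and $\varepsilon\le c_0\sigma^2$, where $c_0>0$ is a small absolute constant.

### 4.2 Competition Mechanisms

The *standard competition* selects $\arg\min_j\|w_j-y\|^2$.

*WOMAC* scores expert $j$ on task $i$ against an aggregate of the other experts' reports on that task. The aggregate is fitted to the outcomes with expert $j$ and task $i$ left out. In *least-squares WOMAC* it is a linear regression without intercept. In *top-$k$ WOMAC* it is the average of the $k$ peers with the lowest MSE against the outcomes. Here $k$ is a count, and our result holds whether or not this ranking leaves out task $i$. All ties are broken by index.

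WOCC takes $\sigma,\tau,\delta$ and a minimum crowd size $h_0\ge3$, with default $h_0=3$. Put

$$\eta=\sqrt{\frac{2\log(8n^3/\delta)}m},\qquad \kappa_r=\tau\sqrt{\frac{2\log(16r^2/\delta)}m}.$$

**Definition 2 (Siblings).** Distinct experts $a,b$ are *siblings* if $\|w_a-w_b\|\le4\sigma$ and

$$|\langle w_a-w_b,\,w_k-w_\ell\rangle|\le2\eta\sigma\|w_k-w_\ell\|\qquad\text{for all }k,\ell\notin\{a,b\}.$$

**Definition 3 (Debiased MSE).** For a set $S$ of $s\ge2$ experts, let $t_S$ be their average report and let $v_S=\frac1{s(s-1)}\sum_{a\in S}\|w_a-t_S\|^2$. Define

$$D_S(x)=\|x-t_S\|^2-v_S=\frac1{s(s-1)}\sum_{\substack{a,b\in S\\a\ne b}}\langle x-w_a,\,x-w_b\rangle. \tag{1}$$

The two expressions agree because the sum equals $s^2\|x-t_S\|^2-\sum_{a\in S}\|x-w_a\|^2$.

**Definition 4 (WOCC).**

1. *Crowds.* Start with all experts in a pool. For $r=1,2,\dots$, let $c_r$ be the pool member with the most siblings in the pool, and let $S_r$ consist of $c_r$ and those siblings. Stop if the pool is empty or $|S_r|<h_0$. Otherwise declare $S_r$ a crowd and remove it from the pool. Write $t_r,v_r$ for $t_{S_r},v_{S_r}$.

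2. *Ranking.* Set $Q_r=D_{S_r}(y)+\omega_r$, where $\omega_r=2\kappa_r\sqrt{v_r}+2\kappa_r^2$.

3. *Penalties.* Set $B_{rs}=\|t_r-t_s\|^2-v_r-v_s$ and
$$\rho_r=\max\big(\{0\}\cup\{B_{rs}:s\ne r,\ Q_s\le Q_r\}\big).$$

4. *Scores.* Let $N_r$ be the set of experts within distance two of $c_r$ in the full sibling graph. With $\min\emptyset=\infty$, set
$$F_a=\min_{r:\,a\in N_r}\big[D_{S_r\setminus\{a\}}(w_a)+2\rho_r\big].$$

5. *Winner.* Start from $J=\arg\min_aF_a$. While some $b$ satisfies $\|w_J-y\|^2-\|w_b-y\|^2>2\eta\tau\|w_J-w_b\|$, replace $J$ by the first such $b$. Return $J$.

## 5 Theoretical Results

### 5.1 Existing Mechanisms

The standard competition is slow, and WOMAC is not accurate in the presence of outsiders.

**Proposition 1.**

1. *If the standard competition is $(\varepsilon,\delta)$-accurate, then $m\ge c\,\tau^2\sigma^2\varepsilon^{-2}\log(1/\delta)$. This holds even with no outsiders.*
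2. *Consider least-squares WOMAC with $m\ge n$, Gaussian outcomes, and $n-1$ independent experts with nondegenerate Gaussian errors. For any $x\ne0$, an outsider who reports $(x,\lambda,\dots,\lambda)$ wins with probability tending to one as $\lambda\downarrow0$.*
3. *For top-$k$ WOMAC with $2\le k\le n-3$, there are instances with $k$ outsiders in which $R_J=\min_{j\in H}R_j+\sigma^2/4$ with probability tending to one as $m\to\infty$.*

The second attack needs no information about the tasks. Shrinking a report inflates its regression weight, and the jackknife then applies that weight to the one task where the report is not small.

### 5.2 Efficiency

**Theorem 1.** *Suppose Assumptions 1–3 hold, $h_0\le h$ and $\eta\le1/2$. Let $\kappa=\kappa_{\lfloor n/h\rfloor}$ and*

$$\Delta=C\Big(\eta\sigma^2+\frac{\kappa\sigma}{\sqrt h}+\kappa^2\Big).$$

*With probability at least $1-\delta$, WOCC satisfies:*

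1. *$F_j\le R_j+\Delta$ for every $j\in H$, and $F_a\ge R_a-\Delta$ for every expert $a$;*
2. *$R_J\le\min_{j\in H}R_j+\Delta$;*
3. *$\sqrt{L_J}\le\min_{b\in[n]}\sqrt{L_b}+4\eta\tau$.*

*If $h_0>n/2$, one may take $\Delta=C\eta\sigma^2$. Part 3 needs only Assumption 1.*

**Intuition for Theorem 1.** Part 1 says that outsiders can neither make an independent expert look bad nor make one of their own look good. To see why the error is so small, consider scoring expert $a$ against a reference $t$. We have

$$L_a=\|w_a-t\|^2+2\langle w_a-t,\,t-\theta\rangle+\|t-\theta\|^2 .$$

If the reference has squared bias $q$, the middle term can be of order $\sigma\sqrt q$. The sibling test removes this term. It forces the differences within a crowd to be nearly orthogonal to the direction of every other expert. Some of those experts are independent, so they stand in for $\theta$ without being identified. Trusting a wrong crowd then costs only about $q$.

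The outcomes therefore need only detect crowds with $q\gtrsim\varepsilon$. Comparing such a crowd with the independent one has signal $q$ and noise about $\tau\sqrt{(q+\sigma^2/h)/m}$. This gives the last two terms of $\Delta$.

Our main result is that no mechanism does better.

**Theorem 2.** *For $3\le h\le n/2$,*

$$m^*=\Theta\!\left(\frac{\sigma^4}{\varepsilon^2}\log\frac n\delta+\Big(\frac{\tau^2\sigma^2}{h\,\varepsilon^2}+\frac{\tau^2}{\varepsilon}\Big)\log\frac n{h\delta}\right),$$

*and WOCC with $h_0=3$ attains this bound. For $h>n/2$, $m^*$ is of the order of the first term alone. The lower bounds hold for Gaussian outcomes. When $\sigma\le\tau=1/2$, they also hold for YES/NO events with reports in $[0,1]$.*

**Intuition for Theorem 2.** Outsiders can form about $n/h$ blocs, each behaving like $h$ independent experts around its own version of the truth. The reports then say nothing about which bloc is genuine. The outcomes must be correlated with the blocs' centers, and each center is visible only through $h$ noisy reports.

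For $\tau\ge\sigma$, the saving over the standard competition is a factor of order $\min\{h,\ \sigma^2/\varepsilon,\ \tau^2/\sigma^2\}$, up to logarithms. The lower bound for the first term holds even when $\theta$ is known, which gives the following.

**Corollary 1 (Oracle Efficiency).** *If $h\ge\tau^2/\sigma^2$ and $\varepsilon\le\sigma^4/\tau^2$, then WOCC needs only a constant factor more tasks than any mechanism that is given the ground truth. This holds however small the fraction $h/n$ is.*

### 5.3 Limits of Peer Scoring

We assumed sealed reports, and we compared the winner with the independent experts. Both choices are needed for the gain.

**Theorem 3.** *Let $n\ge2h+2$. Every $(\varepsilon,\delta)$-accurate mechanism needs $m\ge c\,\tau^2\sigma^2\varepsilon^{-2}\log(1/\delta)$ after either of the following changes:*

1. *the benchmark $\min_{j\in H}R_j$ is replaced by $\min_{j\in[n]}R_j$;*
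2. *outsiders may see the report of one member of $H$ before reporting.*

**Intuition for Theorem 3.** In both cases, a leading candidate's error can be aligned with the small gap between two crowds. The term $\sigma\sqrt q$ then returns. By part 3 of Theorem 1, WOCC still has the usual guarantee of the standard competition in these settings.

## 6 WOCC: From Theory to Practice

Like WOMAC, WOCC is deterministic and scores experts against averages of peers. It differs in forming the candidate references from the reports alone. Outcomes are used to rank these references, and to overrule a choice that is demonstrably worse than another.

**Practical Details.** All quantities come from the Gram matrix of the reports and outcomes, so a direct implementation takes $O(n^2m+n^4)$ arithmetic operations. The designer chooses $\sigma$, and experts noisier than this simply count as outsiders. Extra accounts affect the guarantee only through $\log n$. Theorem 3 gives a reason to keep individual reports private until submissions close.

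Our guarantees concern the quality of the winner under arbitrary behavior by outsiders. We do not claim that truthful reporting is an exact equilibrium. We have not optimized the constants or tested WOCC on data.

## Appendix A: Assumptions

1. **Noisy Outcomes.** We place no prior on $\theta$, and tasks need not be identically distributed. Results for any prior follow by conditioning.
2. **Some Independent Experts.** The theorems of Srinivasan et al. take all experts to be conditionally independent and symmetric about $\theta$. We ask for independence, zero bias and sub-Gaussian tails from only $h$ of them. A bias shared by every expert is not covered, and only part 3 of Theorem 1 applies in that case.
3. **Sealed Reports.** An expert whose report is copied counts as an outsider, together with those who copy her. The guarantees still hold relative to the remaining independent experts.

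## Appendix B: Proofs

We repeatedly use the Chernoff bound for an $s$-noise $\xi$ and a vector $x$ independent of it:

$$\Pr\big(|\langle\xi,x\rangle|>us\|x\|\big)\le2e^{-mu^2/2}. \tag{2}$$

We also use the identity

$$\|w_a-y\|^2-\|w_b-y\|^2=L_a-L_b-2\langle z,w_a-w_b\rangle. \tag{3}$$

### Proof of Proposition 1

**Part 1.** Take Gaussian outcomes and $H=[n]$. Expert 1 has uniform errors $\pm\sqrt{\sigma^2-2\varepsilon}$ and all others have uniform errors $\pm\sigma$. Only expert 1 is an acceptable winner.

By (3), given the reports, expert 2's score minus expert 1's is normal with mean $2\varepsilon$ and variance $4\tau^2\|e_1-e_2\|^2/m$. With probability at least $1/2$ we have $\langle e_1,e_2\rangle\le0$, and then $\|e_1-e_2\|\ge\sigma$. Hence $\delta\ge\frac12\Phi(-\varepsilon\sqrt m/(\tau\sigma))$, where $\Phi$ is the standard normal distribution function. Since $\delta\le1/20$, the claim follows.

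**Part 2.** Fix the outcomes and the other reports. The outsider's references do not involve her own report, so her score stays bounded as $\lambda\downarrow0$.

Consider a rival $j$'s reference on task 1. The regression on tasks $2,\dots,m$ has one column $\lambda\mathbf 1$ and $n-2$ Gaussian columns, so it has full column rank almost surely. The coefficient of the outsider's column is $\beta_j/\lambda$, where $\beta_j$ is its value at $\lambda=1$. The other coefficients do not depend on $\lambda$.

The number $\beta_j$ is a nonzero linear form in the outcomes, so it is almost surely nonzero. Thus $j$'s reference on task 1 is $\beta_jx/\lambda$ plus a constant, and every rival's score tends to infinity almost surely.

**Part 3.** Let $\theta=0$. Expert 1 reports $0$, the other members of $H$ have uniform errors $\pm\sigma$, and the $k$ outsiders report $\sigma/2$ on every task.

By (2), (3) and a union bound, the following holds with probability tending to one. On the full task set and on every set of $m-1$ tasks, the outcomes rank expert 1 first and the outsiders next.

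Expert 1's reference is then $\sigma/2$, and everyone else's is $(k-1)\sigma/(2k)$. Each outsider scores $\sigma^2/(4k^2)$, while each member of $H$ scores at least $\sigma^2/4$. So an outsider wins. ∎

### Proof of Theorem 1

Consider the following events.

- **(G1)** For all $j\in H$: $|L_j-R_j|\le5\eta\sigma^2$.
- **(G2)** For all $j\in H$ and $k,\ell\ne j$: $|\langle e_j,e_k\rangle|\le\eta\sigma\|e_k\|$ and $|\langle e_j,w_k-w_\ell\rangle|\le\eta\sigma\|w_k-w_\ell\|$.
- **(G3)** For every crowd $r$: $|\langle z,t_r-\theta\rangle|\le\kappa_r\|t_r-\theta\|$.
- **(G4)** For all $a,b$: $|\langle z,w_a-w_b\rangle|\le\eta\tau\|w_a-w_b\|$.

Each of (G2) and (G4) consists of at most $n^3$ inequalities, so by (2) each fails with probability at most $\delta/4$. The crowds depend only on the reports, so (G3) fails with probability at most $\sum_r\delta/(8r^2)<\delta/4$.

For (G1) we use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). If independent variables $X_i$ satisfy $\sum_i\mathbb E|X_i|^p\le\frac{p!}2VM^{p-2}$ for all integers $p\ge2$, then

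$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2Vu}+Mu\Big)\le2e^{-u}.$$

A coordinate $\xi_i$ of a $\sigma$-noise has $\mathbb E\xi_i^{2p}\le2\,p!\,(2\sigma^2)^p$. So for $X_i=\xi_i^2$ we may take $V=16m\sigma^4$, $M=2\sigma^2$ and $u=m\eta^2/2$. The resulting deviation of $L_j$ is $4\eta\sigma^2+\eta^2\sigma^2$, and (G1) fails with probability at most $\delta/4$.

Assume from now on that all four events hold. Since $R_j\le\sigma^2$ and $\eta\le1/2$, we have $\|e_j\|\le2\sigma$ for $j\in H$. Together with (G2), this shows that **any two members of $H$ are siblings**. The next lemma applies to all siblings, including outsiders.

**Lemma 1.** *If $a,b$ are siblings and $k\notin\{a,b\}$, then $|\langle e_a,e_k\rangle-\langle e_b,e_k\rangle|\le2\eta\sigma(\|e_k\|+4\sigma)$.*

*Proof.* Since $|H|\ge3$, there is an $\ell\in H\setminus\{a,b\}$, possibly equal to $k$. Write

$$\langle e_a-e_b,e_k\rangle=\langle w_a-w_b,w_k-w_\ell\rangle+\langle w_a-w_b,e_\ell\rangle .$$

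In absolute value, the first term is at most $2\eta\sigma(\|e_k\|+2\sigma)$ by Definition 2. The second is at most $4\eta\sigma^2$ by (G2). ∎

For each crowd, define

$$d_r=t_r-\theta,\qquad q_r=D_{S_r}(\theta)=\|d_r\|^2-v_r,\qquad\gamma_r=2\eta\sigma\Big(\sqrt{q_r^+}+19\sigma\Big).$$

By (1), $q_r$ is the average of $\langle e_a,e_b\rangle$ over distinct $a,b\in S_r$. The AM–GM inequality gives

$$16\gamma_r\le q_r^+/4+O(\eta\sigma^2). \tag{4}$$

Every report in $S_r$ is within $4\sigma$ of $w_{c_r}$, and the mean minimizes the sum of squared distances. Therefore

$$v_r\le16\sigma^2/|S_r|,\qquad\|d_r\|\le\sqrt{q_r^+}+\sqrt{v_r}. \tag{5}$$

For $k\in N_r$ we have $\|w_k-w_{c_r}\|\le8\sigma$ and $\|w_{c_r}-t_r\|\le4\sigma$, so $\|e_k\|\le\sqrt{q_r^+}+15\sigma$. Thus the bound in Lemma 1 is at most $\gamma_r$ whenever $k\in N_r$.

Write $\Delta_0=\eta\sigma^2+\kappa\sigma/\sqrt h+\kappa^2$.

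**Step 1: A crowd shifts all of its scores by about $q_r$.** We claim that the numbers $\langle e_a,e_b\rangle$, for distinct $a,b\in N_r$, lie in an interval of length $8\gamma_r$.

View a pair as two identical tokens on the sibling graph induced on $N_r$. This graph has diameter at most four. By Lemma 1, sliding one token along an edge to an unoccupied vertex changes the inner product by at most $\gamma_r$.

To turn $\{a,b\}$ into $\{a',b\}$, follow a shortest path from $a$ to $a'$. If the path passes through $b$, first slide the token at $b$ to $a'$, and then slide the token at $a$ to $b$. Either way, at most four slides are used. Any two pairs are connected by at most two such replacements, which proves the claim.

For $a\in N_r$, (1) gives $D_{S_r\setminus\{a\}}(w_a)=L_a-2A+A'$. Here $A$ averages $\langle e_a,e_b\rangle$ over $b\in S_r\setminus\{a\}$, and $A'$ averages $\langle e_b,e_{b'}\rangle$ over distinct $b,b'$ in that set. All of $A,A',q_r$ lie in the interval above. Hence

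$$\big|D_{S_r\setminus\{a\}}(w_a)-(L_a-q_r)\big|\le16\gamma_r. \tag{6}$$

**Step 2: One crowd is reliable.** While all of $H$ is in the pool, the set $S_r$ chosen has at least $h\ge h_0$ members. So some crowd meets $H$. Let $*$ be the index of the first such crowd. Crowds $1,\dots,*$ are disjoint and have at least $h$ members each, so $*\le\lfloor n/h\rfloor$. By (5), $\omega_*=O(\Delta_0)$.

Fix $j_0\in S_*\cap H$. Every other member of $H$ is a sibling of $j_0$, so $H\subseteq N_*$. Every $a\in S_*$ has $\|e_a\|\le\|e_{j_0}\|+8\sigma\le10\sigma$. Hence $q_*^+\le100\sigma^2$ and $\gamma_*=O(\eta\sigma^2)$.

Distinct $j,j'\in H$ satisfy $|\langle e_j,e_{j'}\rangle|\le2\eta\sigma^2$. The claim in Step 1 therefore gives

$$|q_*|=O(\eta\sigma^2). \tag{7}$$

Now let $r\ne*$, $a\in S_*$ and $k\in S_r$. There is a path of length at most two from $j_0$ to $a$ inside $S_*$. It avoids $k$ because crowds are disjoint. By (G2) and Lemma 1,

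$$|\langle e_a,e_k\rangle|\le\eta\sigma\|e_k\|+2\gamma_r\le3\gamma_r .$$

Averaging gives $|\langle d_*,d_r\rangle|\le3\gamma_r$. Since $B_{*r}=q_*+q_r-2\langle d_*,d_r\rangle$, (4) and (7) yield

$$|B_{*r}-q_r|\le q_r^+/4+O(\eta\sigma^2). \tag{8}$$

**Step 3: Only nearly unbiased crowds can outrank it.** For every crowd,

$$Q_r=\|z\|^2+q_r-2\langle z,d_r\rangle+\omega_r .$$

By (G3) and (5),

$$2|\langle z,d_r\rangle|\le2\kappa_r\sqrt{q_r^+}+2\kappa_r\sqrt{v_r}\le q_r^+/2+\omega_r .$$

So $Q_r\le Q_*$ implies $q_r-q_r^+/2\le\frac32|q_*|+2\omega_*$. That is,

$$Q_r\le Q_*\quad\Longrightarrow\quad q_r^+=O(\Delta_0). \tag{9}$$

**Step 4: Bound the scores.** By (8) and (9), $\rho_*=O(\Delta_0)$. Since $H\subseteq N_*$, (6) and (7) give

$$F_j\le L_j+O(\Delta_0)\qquad(j\in H). \tag{10}$$

For any crowd $r$ and any $a\in N_r$, (4) and (6) give

$$D_{S_r\setminus\{a\}}(w_a)+2\rho_r\ge L_a-\tfrac54q_r^++2\rho_r-O(\eta\sigma^2).$$

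If $Q_r\le Q_*$, then $q_r^+=O(\Delta_0)$ by (9), and $\rho_r\ge0$. Otherwise $\rho_r\ge B_{*r}^+\ge\frac34q_r^+-O(\eta\sigma^2)$ by (8). In both cases the right side is at least $L_a-O(\Delta_0)$. Therefore

$$F_a\ge L_a-O(\Delta_0)\qquad(a\in[n]). \tag{11}$$

Part 1 follows from (10), (11) and (G1).

**Step 5: Bound the winner's risk.** By (10) and (11), the initial choice of $J$ has $L_J\le\min_{j\in H}L_j+O(\Delta_0)$. Each replacement lowers $\|w_J-y\|^2$, so the loop terminates. By (3) and (G4), each replacement also lowers $L_J$. With (G1), this proves part 2.

At termination, (3) and (G4) give, for every $b$,

$$L_J-L_b\le4\eta\tau\|w_J-w_b\|\le4\eta\tau\big(\sqrt{L_J}+\sqrt{L_b}\big).$$

This proves part 3 using only (G4).

Finally, if $h_0>n/2$, then $*$ is the only crowd and $\rho_*=0$. Step 3 is not needed, and every error term is $O(\eta\sigma^2)$. ∎

### Proof of Theorem 2

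The upper bounds follow by solving $\Delta\le\varepsilon$ in Theorem 1, with $h_0=3$ if $h\le n/2$ and $h_0=h$ otherwise. For the lower bounds we use a standard testing argument.

**Lemma 2.** *Let $K\ge2$, and let $P_0,\dots,P_K$ be laws with $\chi^2(P_r\|P_0)\le\chi\le1/4$ for $1\le r\le K$. Suppose that, for each such $r$, a test on $m$ independent samples from $P_r$ outputs $r$ with probability at least $1-2\delta$. Then $m\chi\ge c\log(K/\delta)$.*

*Proof.* Let $\phi_r$ be the probability of output $r$ given the samples. Two applications of Cauchy–Schwarz give

$$0.9K\le\sum_r\mathbb E_r\phi_r\le(1+\chi)^{m/2}\sum_r\sqrt{\mathbb E_0\phi_r}\le e^{m\chi/2}\sqrt K .$$

Hence $m\chi\ge\log(0.81K)\ge\frac12\log K$.

Next, $\int(\sqrt{dP_r}-\sqrt{dP_0})^2\le\chi$. By the triangle inequality, $\int\sqrt{dP_1dP_2}\ge1-2\chi\ge e^{-4\chi}$. Apply Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ to the $m$-fold products. It gives $4\delta\ge\frac12e^{-8m\chi}$. As $\delta\le1/20$, we get $m\chi\ge c\log(1/\delta)$. ∎

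In the constructions below, an outcome is either $N(\theta_i,\tau^2)$ or, when $\sigma\le\tau$, a $\pm\tau$ variable with mean $\theta_i$. All reports lie in $[-\sigma,\sigma]$. With $\tau=1/2$, adding $1/2$ to everything turns the second model into YES/NO events. Fix an $(\varepsilon,\delta)$-accurate mechanism.

**Step 1: The oracle term.** Let $\theta=0$ and $H=[n]$. Under $P_0$, each error is $0$ with probability $1/2$, and is otherwise uniform on $\pm\sigma$. Under $P_r$, expert $r$'s error is instead $0$ with probability $1/2+2\varepsilon/\sigma^2$.

Her risk is then lower than all others by $2\varepsilon$, so the mechanism must identify $r$. For one task, $\chi^2(P_r\|P_0)=16\varepsilon^2/\sigma^4$. Lemma 2 gives an absolute constant $c_1>0$ with

$$m\ge c_1\,\sigma^4\varepsilon^{-2}\log(n/\delta). \tag{12}$$

This holds for every $h$, and even if the mechanism knows $\theta$.

**Step 2: Indistinguishable blocs.** Let $K=\lfloor n/h\rfloor\ge2$ and $\mu=\sqrt{2\varepsilon}\le\sigma$. Form $K$ blocs of $h$ experts. Any leftover experts always report $\sigma$.

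Independently on each task, draw independent uniform $u_1,\dots,u_K\in\{\pm\mu\}$. Each member of bloc $s$ independently reports a value in $\{\pm\sigma\}$ with mean $u_s$. Under $P_r$, the ground truth is $u_r$. The law of the reports does not depend on $r$.

Under $P_r$, condition on $\theta$ and on the reports outside bloc $r$. The result is a valid instance in which $H$ is bloc $r$, and each member of $H$ has risk $\sigma^2-2\varepsilon$.

An outsider $k$ has $L_k=\sigma^2+\mu^2-2\langle w_k,\theta\rangle$. Before conditioning, $\theta$ is a $\mu$-noise independent of $w_k$. By the one-sided form of (2),

$$\Pr(L_k<\sigma^2)=\Pr\big(\langle w_k,\theta\rangle>\mu^2/2\big)\le e^{-m\mu^2/(8\sigma^2)}\le\delta/n .$$

The last inequality follows from (12) when $c_0\le c_1/4$. So the winner lies in bloc $r$ with probability at least $1-2\delta$.

**Step 3: The information in one task.** Let $p_\pm$ be the mass function of one bloc's reports given that its mean is $\pm\mu$. Let $\pi_\pm$ be the density of an outcome with mean $\pm\mu$. Under $P_0$, let the reports have their common law, and let the outcome be independent of them with density $(\pi_++\pi_-)/2$. Then

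$$\frac{dP_r}{dP_0}=1+fg,\qquad f=\frac{p_+-p_-}{p_++p_-},\qquad g=\frac{\pi_+-\pi_-}{\pi_++\pi_-},$$

where $f$ is evaluated at bloc $r$'s reports and $g$ at the outcome. Hence $\chi^2(P_r\|P_0)=\mathbb E_0f^2\cdot\mathbb E_0g^2$.

We have $|f|\le1$, and also

$$\mathbb E_0f^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2-2\Big(1-\frac{\mu^2}{\sigma^2}\Big)^{h/2}\le\frac{h\mu^2}{\sigma^2}.$$

For Gaussian outcomes, the same argument gives $\mathbb E_0g^2\le2-2e^{-\mu^2/(2\tau^2)}$. For binary outcomes, $g^2=\mu^2/\tau^2$. In both cases,

$$\mathbb E_0g^2\le\mu^2/\tau^2. \tag{13}$$

So $\chi^2(P_r\|P_0)\le\chi$, where

$$\frac1\chi=\max\Big\{\frac{\tau^2}{2\varepsilon},\ \frac{\tau^2\sigma^2}{4h\varepsilon^2}\Big\}.$$

If $\chi\le1/4$, Lemma 2 gives $m\ge c\chi^{-1}\log(K/\delta)$. If $\chi>1/4$, the same bound follows from (12). Finally, $\log(K/\delta)\ge\frac12\log\frac n{h\delta}$. Combining this with (12) completes the proof. ∎

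### Proof of Theorem 3

Both changes make the problem harder, so (12) still holds. Put $\mu=2\varepsilon/\sigma$, which is at most $\sigma/8$ for small $c_0$.

Both constructions have two *leaders* and two blocs of $h$ experts. On each task, members of bloc $r\in\{1,2\}$ independently report values in $\{\pm\sigma\}$ with mean $u_r\in\{\pm\mu\}$. Leftover experts report $\sigma$. Under $P_r$ the ground truth is $u_r$, and the law of the reports does not depend on $r$. Every expert other than a leader has risk at least $(\sigma-\mu)^2>\sigma^2/4+\varepsilon$.

**Step 1: Competing with every entrant.** Let $u_1=\mu$ and $u_2=-\mu$ on all tasks. Leaders 1 and 2 always report $\sigma/2$ and $-\sigma/2$, respectively. Under $P_r$, take $H$ to be bloc $r$.

Leader $r$ has risk $(\sigma/2-\mu)^2$, and the other leader is worse by $2\mu\sigma>\varepsilon$. So the mechanism must select leader $r$ with probability at least $1-\delta$.

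**Step 2: One leaked report.** On each task, draw independent uniform signs $s_1,s_2$. Set $u_1=-\mu s_2$ and $u_2=-\mu s_1$. Leader $r$ reports $u_r+\sigma s_r/2$. Under $P_r$, take $H$ to be bloc $r$ together with leader $r$.

By symmetry, consider $P_1$. Given $\theta$, the errors of $H$ are independent $\sigma$-noises, and leader 1 has risk $\sigma^2/4$. Outsiders recover $s_2$ from $\theta$ and $s_1$ from leader 1's report, so they can generate their own reports.

Leader 2's error is $(\sigma/2+\mu)s_2-\mu s_1$. Its magnitude is $\sigma/2$ when $s_1=s_2$, and $\sigma/2+2\mu$ otherwise. By Hoeffding's inequality, the signs differ on more than a quarter of the tasks except with probability $e^{-m/8}$. By (12), this is at most $\delta$ for small $c_0$.

When they do, leader 2's loss exceeds $\sigma^2/4+\mu\sigma/2=\sigma^2/4+\varepsilon$. So under $P_r$ the mechanism selects leader $r$ with probability at least $1-2\delta$.

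**Step 3: Apply the testing lemma.** In either construction, reveal $u_1,u_2$ to the mechanism as well. Let $P_0$ draw the outcome independently from $(\pi_++\pi_-)/2$. Then $dP_r/dP_0=1+\operatorname{sign}(u_r)\,g$.

By (13), $\chi^2(P_r\|P_0)\le\chi:=4\varepsilon^2/(\sigma^2\tau^2)$. If $\chi\le1/4$, Lemma 2 with $K=2$ gives the claim. Otherwise the claim follows from (12). ∎
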